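# Sampling, Compression and Delay Add Up: The Optimal Rate of Linearly Converging Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds $n$ workers and a server need to minimize a smooth strongly convex function. In each round, every worker evaluates one stochastic gradient and sends one compressed message, which arrives with delay $\tau$, and the server makes one compressed broadcast. Let $\omega$ and $\omega_0$ be the variance parameters of the uplink and downlink compressors, $m$ the number of local data points, and $\kappa$ the condition number. In high dimension and at high accuracy, the minimax number of rounds is

$$\Theta\left(\left(\omega+\Big(1+\tau+\omega_0+\frac{\omega}{\sqrt n}\Big)\sqrt\kappa+\frac{m}{\ln(1+\sqrt{nm/\kappa})}\right)\ln\frac1\varepsilon\right).$$

Thus the costs of sampling, compression and delay add, with no cross term and no hidden logarithm. The same formula holds for biased $\delta$-contractive compressors with $\omega=1/\delta$, and an analogous one holds for streaming data. All upper bounds follow from a single theorem about a new accelerated method, which tolerates estimation errors that persist over many iterations. The lower bounds hold for arbitrary randomized algorithms.

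## 1 Introduction

Suppose that $n$ workers and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$

Only worker $i$ has access to $f_i$, through stochastic gradients. The local loss is either an expectation over a data stream,

$$f_i(x)=\mathbf E_{\xi\sim\mathcal D_i}[f_\xi(x)],\tag{2}$$

or an average over a stored dataset,

$$f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x).\tag{3}$$

In the second case, $\mathcal D_i$ denotes the uniform distribution on $f_{i1},\dots,f_{im}$.

**Three bottlenecks.** A worker can afford few gradient evaluations per step, its messages must be compressed, and they arrive late. Gorbunov, Kovalev, Makarenko and Richtárik [8] showed within one framework that none of these restrictions prevents linear convergence. Their rates are not accelerated.

Optimal rates are known for the bottlenecks taken separately: for finite sums [2, 9, 24], for streams [25], for delays [4], and for independent unbiased compression of exact gradients [11, 15]. Accelerated methods also exist for biased compression of stochastic gradients [6, 10, 18, 19] and for bidirectional compression [5, 22]. We ask for the best possible rate when all the bottlenecks are present together.

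**Compression operators.** An *unbiased* compressor $\mathcal Q$ with parameter $\omega\ge0$ and a *contractive* compressor $\mathcal C$ with parameter $\delta\in(0,1]$ satisfy, for all $x$,

$$\mathbf E\,\mathcal Q(x)=x,\qquad \mathbf E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2,\qquad \mathbf E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2.\tag{4}$$

The workers' compressors have parameter $\omega$ or $\delta$, and the server's has parameter $\omega_0$ or $\delta_0$. Every use of every compressor draws fresh independent randomness. Deterministic operators such as TopK are included.

**The round model.** A round consists of three steps.

1. The server passes a vector through its compressor, and all workers receive the result.
2. Each worker evaluates the gradient of one component at one point. Under (3), it chooses the index. Under (2), it draws a new sample or reuses an old one.
3. Each worker passes a vector through its compressor. The result reaches the server $\tau\ge0$ rounds after the end of the current round.

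A sender sees the output of its own compressor. Each choice made by a node may be any measurable function of what that node has seen and of a shared random seed. The seed also fixes the total number of rounds in advance, and we charge the expectation of this number. At the end the server outputs $\hat x$, and we require $\mathbf E f(\hat x)-\min f\le\varepsilon$.

**Why the costs might multiply.** A compressor amplifies any noise in its input. Suppose that workers compress an SVRG estimator whose reference point $v$ is refreshed every $m$ rounds. The aggregated message then has variance of order $\frac{\omega}{n}L D_f(v,x)$, where $L$ is the smoothness constant and

$$D_f(v,x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle.$$

The standard accelerated analysis [2, 14] turns this variance into the cross term $\sqrt{\kappa\omega m/n}$. This term can be polynomially larger than the cost of each bottleneck alone. We show that it is avoidable.

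## 2 Summary of Contributions

In this section all components are $L$-smooth, $\mu$ is the strong convexity parameter, and $\kappa=L/\mu$. We write $\sigma_*^2$ for the gradient variance at the optimum. Section 3 allows three different smoothness constants.

**◇ The minimax rate.** The optimal number of rounds is a communication cost plus a computation cost (Theorem 3.2 and Table 1). The first does not involve the sampling parameters. The second does not involve compression or delay.

The gain over earlier bounds is polynomial. For example, take $m=n$, $\omega=\sqrt n$, $\kappa=n^2$, $\tau=1$ and $\omega_0=0$. The optimal cost is $\Theta(n)$ rounds per digit of accuracy. The bounds for `D-LSVRG-DIANA`, and for `ADIANA` with full local gradients, are of order $n^2$. Minibatch `Katyusha`, with each vector sent in $1+\omega$ pieces, gives $n^{3/2}$.

**Table 1.** Numbers of rounds. The factor $\ln(1/\varepsilon)$ is omitted from the terms that do not contain $\varepsilon$. Earlier bounds may hide further logarithms. We write $\mathcal S=m/\ln(1+\sqrt{nm/\kappa})\le m+\sqrt{m\kappa/n}$, and $\sigma^2$ is a uniform variance bound. A row without $\tau$ or $\omega_0$ assumes that it is zero.

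| Problem | Method | Rounds |
|---|---|---|
| (3) | `EC-LSVRG-DIANA` [8] | $\omega+m+\kappa/\delta$ |
| (3), $\tau\ge1$ | `D-LSVRG-DIANA` [8] | $\omega+m+\kappa(\tau+\omega/n)$ |
| (3) | `ECLK` with $p=1/m$ [19] (some messages uncompressed) | $m+\sqrt{m\kappa}/\delta$ |
| (3), $\delta\le1/m$ | `EC-LSVRG` with Catalyst [18] | $\sqrt\kappa/\delta$ |
| (3), $m=1$ | `ADIANA` [11, 15] | $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ |
| (3) | **this paper, with matching lower bound** | $\omega+(1+\tau+\omega_0+\omega/\sqrt n)\sqrt\kappa+\mathcal S$ |
| (3) | `EC-SGDsr-DIANA` [8] | $\frac{\omega+\kappa}{\delta}+\frac{\sigma_*^2}{n\mu\varepsilon}+\frac{\sqrt L\sigma_*}{\mu\sqrt{\delta\varepsilon}}$ |
| (3) | `DIANAsr-DQ` [8] | $\omega+(1+\omega_0)\big(\kappa+\frac{\omega\kappa}{n}+\frac{(1+\omega)\sigma_*^2}{n\mu\varepsilon}\big)$ |
| (2) | `NEOLITHIC` [10] | $\frac{\sqrt\kappa}{\delta}+\frac{\sigma^2}{n\mu\varepsilon}$ |
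| (2) | **this paper, with matching lower bound** | $\omega+(1+\tau+\omega_0+\omega/\sqrt n)\sqrt\kappa+\frac\kappa n+\frac{\sigma_*^2}{n\mu\varepsilon}$ |

**◇ An accelerated framework for persistent errors.** The framework of [8] requires a conditionally unbiased gradient estimate at every iteration. Our method drops this requirement. It transmits accurate estimates rarely and reuses each of them for many iterations, so sampling noise is averaged before it is compressed. Theorem 3.1 shows that acceleration survives the resulting bias, for any local estimator satisfying a parametric variance bound.

**◇ Biased compressors.** Independent contractive compressors have the same minimax complexity as unbiased ones with $\omega=1/\delta$. This replaces the uplink term $\sqrt\kappa/\delta$ by $(1+\sqrt{\kappa/n})/\delta$. It does not contradict the lower bound of [10], which permits compressors that are correlated across workers. The reduction uses random rotations. We also give a version based on error compensation alone (Corollary D.1).

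**◇ Lower bounds for all algorithms.** The lower bounds of [10, 11] concern linear-span methods. Ours allow arbitrary randomized algorithms, arbitrary encodings and query points of any norm.

**◇ Relation to earlier techniques.** We use negative momentum [2] in loopless form [14], the shifts of `DIANA` [12, 16], and nested reference points, which were introduced for non-convex problems in [26]. Compressing differences of gradients at two points appears in [7, 21], and [28] also evaluates each sample twice to limit the effect of compression on noise. Pulling an iterate toward its own snapshot is used for variational inequalities in [1]. The lower bounds build on the split chain of [3, 17] and the hidden directions of [24].

The new step is to anchor *both* sequences of an accelerated method at every time scale. One set of anchors pays for the size of the errors, and the other pays for their persistence.

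## 3 Main Result

All methods start at $0$. Let $x^*$ minimize $f$, and write $\bar f(x)=f(x)-f(x^*)$.

**Assumption 3.1 (smoothness).** Every component $f_\xi$ is convex and $\mathcal L$-smooth, every $f_i$ is $L$-smooth, and $f$ is $L_f$-smooth. The constants satisfy $L_f\le L\le\mathcal L$ and $L\le nL_f$. Under (3), also $\mathcal L\le mL$.

By convexity, the smallest valid constants always satisfy these relations.

**Assumption 3.2 (strong quasi-convexity and initialization).** For some $\mu\in(0,L_f]$ and all $x$,

$$\bar f(x)\le\langle\nabla f(x),x-x^*\rangle-\frac\mu2\|x-x^*\|^2.\tag{5}$$

Moreover,

$$\bar f(0)+\mu\|x^*\|^2+\frac1{nL}\sum_{i=1}^n\|\nabla f_i(0)\|^2\le\Delta.\tag{6}$$

Under (2), also $\frac1n\sum_i\mathbf E_{\xi\sim\mathcal D_i}\|\nabla f_\xi(x^*)-\nabla f_i(x^*)\|^2\le\sigma_*^2$.

We describe the method for unbiased compressors. Let $\mathcal Q_i^{[b]}(x)$ be the average of $b$ independent compressions of $x$ by node $i$, where node $0$ is the server. Define

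$$\mathrm{Diff}(x,w,b)=\frac1n\sum_{i=1}^n\mathcal Q_i^{[b]}\Big(\frac1b\sum_{j=1}^b\big(\nabla f_{\xi_{ij}}(x)-\nabla f_{\xi_{ij}}(w)\big)\Big),$$

with fresh independent samples $\xi_{ij}\sim\mathcal D_i$. The server obtains this vector within $3b+\tau$ rounds.

The method has levels $0,\dots,S$, where $S\ge1$. Its parameters are:

- refresh probabilities $1=p_0\ge\dots\ge p_S>0$ and integer batch sizes $b_l\ge1$;
- positive weights $a_l$ with $\sum_l a_l=1$ and $a_0,a_S\ge1/4$;
- a number $\vartheta\ge0$.

Put

$$\gamma=\frac1{2L_f},\qquad \rho=\frac1{20}\sqrt{\frac\mu{L_f}},\qquad \theta_l=a_l(p_l-\rho),\qquad P=\sum_{l=0}^Sa_lp_l.$$

Then $\gamma\mu=200\rho^2$ and $\sum_l\theta_l=P-\rho$. The method also uses local estimates $\hat g_i^k$ and reference points $v^k$, described in Assumption 3.3.

**Algorithm 1 (`NEST-DIANA`).** Set $w_l=u_l=0$ for $0\le l\le S$ and $G_l=0$ for $1\le l<S$. Set $h_i=\mathcal Q_i^{[b_S]}(\hat g_i)$, where $\hat g_i$ is an independent copy of the estimate $\hat g_i^0$ at $x^0=0$. For $k=0,\dots,K-1$:

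1. All nodes compute $x^k=\big(2\rho u_0+\sum_{l=0}^S\theta_lw_l+\vartheta v^k\big)/(P+\rho+\vartheta)$.
2. The server obtains $G_0=\mathrm{Diff}(x^k,w_1,b_0)$ and forms $g^k=\sum_{l=0}^{S-1}G_l+\frac1n\sum_ih_i$.
3. The server broadcasts $\tilde g^k=\mathcal Q_0^{[\lceil1+\omega_0\rceil]}(g^k)$.
4. All nodes compute $z^k=\big(\sum_{l=0}^S\theta_lu_l+\rho x^k-\frac\rho\mu\tilde g^k\big)/P$ and set $(w_0,u_0)\leftarrow(x^k-\gamma\tilde g^k,\,z^k)$.
5. Draw a fresh $\ell\in\{0,\dots,S\}$ from the shared seed, with $\mathbf P(\ell\ge l)=p_l$. Set $(w_l,u_l)\leftarrow(x^k,z^k)$ for $1\le l\le\ell$, and $G_l\leftarrow0$ for $1\le l<\ell$.
6. If $1\le\ell<S$, set $G_\ell\leftarrow\mathrm{Diff}(x^k,w_{\ell+1},b_\ell)$. If $\ell=S$, set $h_i\leftarrow h_i+\mathcal Q_i^{[b_S]}(\hat g_i^k-h_i)$ for every $i$.

The output is $w_0$.

A superscript $k$ on $w_l,u_l,h_i$ or $G_l$ denotes its value just after step 2 of iteration $k$. Thus the output is $w_0^K$. The vector $h_i$ is known to both worker $i$ and the server.

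**Assumption 3.3 (local estimator).** The point $v^k$ is known to all nodes before iteration $k$, and $v^0=0$. Given everything drawn before them, $\hat g_1^k,\dots,\hat g_n^k$ are independent with means $\nabla f_i(x^k)$. Their conditional variances satisfy

$$\frac1n\sum_{i=1}^n\mathbf E\|\hat g_i^k-\nabla f_i(x^k)\|^2\le A\bar f(x^k)+BD_f(v^k,x^k)+C_k$$

for deterministic $A,B,C_k\ge0$.

The estimate $g^k$ follows the telescoping identity

$$\nabla f(x^k)=[\nabla f(x^k)-\nabla f(w_1)]+\sum_{l=1}^{S-1}[\nabla f(w_l)-\nabla f(w_{l+1})]+\nabla f(w_S).$$

Only the first bracket is estimated anew in every iteration. The error at level $l$ stays fixed for about $1/p_l$ iterations, so it becomes correlated with $z^k$. However, it remains uncorrelated with the snapshot $u_l$, which was taken before the error was drawn. Step 4 produces a negative multiple of $\|z^k-u_l\|^2$, which lets us replace $z^k$ by $u_l$ in the analysis. Step 1 produces negative multiples of $D_f(w_l,x^k)$, which absorb the variances.

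Define

$$\Lambda(b)=\frac1{nb}\Big(\mathcal L+\omega L+\frac{\omega\mathcal L}b\Big),\qquad \eta=\frac{20\gamma}{np_S}.$$

**Theorem 3.1.** Let Assumptions 3.1–3.3 hold. Suppose that $\eta A\le\rho/2$, $\eta B\le\vartheta$, and

$$\begin{gathered}\rho\le p_S/4,\qquad b_S\ge4\omega,\qquad 64\gamma\omega L\le nb_Sa_S^2p_S^2,\\ 32\gamma\Lambda(b_l)\le a_la_{l+1}p_lp_{l+1}\quad(0\le l<S).\end{gathered}\tag{7}$$

Then there are numbers $\Psi_k\ge\frac14\mathbf E\bar f(w_0^k)$ such that $\Psi_0\le\frac32\Delta+\eta C_0/p_S$ and

$$\Psi_{k+1}+\Big(\vartheta+\frac\rho2\Big)\mathbf E\bar f(x^k)\le(1-\rho)\Psi_k+\vartheta\,\mathbf E\bar f(v^k)+\eta C_k.\tag{8}$$

To state the resulting complexity, let $\mathsf R=\mathsf R_{\rm comm}+\mathsf R_{\rm comp}$, where

$$\mathsf R_{\rm comm}=\omega+(1+\tau+\omega_0)\sqrt{\frac{L_f}\mu}+\omega\sqrt{\frac L{n\mu}},$$

$$(\mathsf R_{\rm comp},\mathsf Z)=\begin{cases}\Big(\dfrac{\mathcal L}{n\mu},\ \dfrac{\sigma_*^2}{n\mu\varepsilon}\Big)&\text{under (2)},\\[2ex]\Big(\dfrac m{\ln(1+\sqrt{nm\mu/\mathcal L})},\ m\Big)&\text{under (3)}.\end{cases}$$

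Finally, let $\mathsf X=\sqrt{\omega\mathcal L/(n\mu)}\,\ln^2(e\mathcal L/L)$.

**Theorem 3.2.** Consider the class of problems satisfying Assumptions 3.1 and 3.2. All implied constants below, and the constant $c_0$, are absolute.

(i) For every dimension, all admissible compressors and every $\varepsilon\le\Delta/2$, accuracy $\varepsilon$ can be reached in

$$O\Big((\mathsf R+\mathsf X)\ln\frac\Delta\varepsilon+\mathsf Z\Big)\quad\text{rounds}.$$

(ii) Let $n\ge2$, $L_f\ge6\mu$ and $\varepsilon\le\Delta(nmL_f/\mu)^{-c_0}$, reading $m=1$ under (2). In every sufficiently large dimension there are admissible compressors with which any algorithm that reaches accuracy $\varepsilon$ on the whole class needs

$$\Omega\Big(\mathsf R\ln\frac\Delta\varepsilon+\mathsf Z\Big)\quad\text{rounds}.$$

Both parts hold for contractive compressors with $\omega=1/\delta$ and $\omega_0=1/\delta_0$.

We always have $\sqrt{\omega\mathcal L/(n\mu)}\le\mathsf R$; see (17). Hence the bounds match up to an absolute constant whenever $\mathcal L=O(L)$. This includes the setting of the abstract and Table 1.

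For general $r=\mathcal L/L$, the bounds differ by a factor of at most $O(\ln^2(er))$. For finite sums, $\mathsf X\le\mathsf R$ if $\omega\ge r\ln^4(er)$ or $m\ge\omega\ln^4(er)$. Since $r\le m$, a gap can remain only when $\omega$, $m$ and $r$ agree up to logarithmic factors.

## 4 Limitations

We do not know whether the logarithmic factor in $\mathsf X$ is necessary. The lower bounds count rounds for the worst compressors satisfying (4), so they do not bound the number of bits sent by a particular quantizer. The optimal rate for contractive compressors uses random rotations and knowledge of the compressor's law. The constants have not been optimized, and we report no experiments.

# Appendix

## A Compression Operators

Suppose that both a contractive and an unbiased compressor are available, as in `EC-LSVRG-DIANA`. Then $\mathcal C(x)+\mathcal Q(x-\mathcal C(x))$ is unbiased with parameter $\omega(1-\delta)$ [13], and Algorithm 1 applies directly. The next two lemmas need only $\mathcal C$.

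### A.1 Removing the bias by rotation

Rotation followed by rescaling is used in [23]. We replace the rescaling by random skipping, so no scalar has to be sent outside the compressor.

**Lemma A.1.** One use of a $\delta$-contractive compressor with known law simulates an unbiased compressor with $1+\omega\le4/\delta$.

*Proof.* By (4), $\mathcal C(0)=0$ almost surely, which handles $x=0$. Let $x\ne0$, and take a fresh Haar orthogonal matrix $U$ from the shared seed.

The vector $\mathbf E[U^\top\mathcal C(Ux)]$ is fixed by every orthogonal map that fixes $x$. It therefore equals $cx$, where the scalar $c$ depends only on $\|x\|$. Expanding the contraction inequality gives

$$\mathbf E\|\mathcal C(Ux)\|^2\le(2c-\delta)\|x\|^2,$$

so $c\ge\delta/2$.

The sender feeds $Ux$ to the compressor with probability $\delta/(2c)$, and feeds $0$ otherwise. The receiver multiplies the output by $(2/\delta)U^\top$. The result has mean $x$, and its second moment is at most $\frac4{\delta^2}\cdot\frac\delta{2c}\cdot2c\|x\|^2=\frac4\delta\|x\|^2$. ∎

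### A.2 Removing the bias by error compensation

We combine repeated compression of the residual [10] with randomized truncation [20]; see also [27].

**Lemma A.2.** Knowing only $\delta$, up to $n$ senders can each simulate one use of an unbiased compressor with parameter $1$, independently and in parallel, in $O(\ln(2n)/\delta)$ expected rounds of transmission.

*Proof.* Set $e^0=x$. In round $r$, send $\mathcal C(e^r)$ and put $e^{r+1}=e^r-\mathcal C(e^r)$. Group the rounds into blocks of length $s=\lceil3/\delta\rceil$. The receiver knows the block sums $y_j=e^{js}-e^{(j+1)s}$.

By (4), $(\mathbf E\|e^{js}\|^2)^{1/2}\le4^{-j}\|x\|$. Hence $\sum_{j\ge0}y_j=x$ in mean square, and $(\mathbf E\|y_j\|^2)^{1/2}\le\frac54\,4^{-j}\|x\|$.

Draw $Y$ from the shared seed with $\mathbf P(Y\ge j)=2^{-j}$. Stop after block $Y$ and use the estimate $\sum_{j\le Y}2^jy_j$. Its error is $\sum_{j\ge1}(2^j\mathbf 1\{Y\ge j\}-1)y_j$. This error has mean zero, and its root mean square is at most

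$$\frac54\sum_{j\ge1}2^{j/2}4^{-j}\|x\|\le\|x\|.$$

The senders use independent copies of $Y$, whose maximum has expectation $O(\ln(2n))$. ∎

## B Basic Inequalities and a Technical Lemma

A convex $M$-smooth function $\varphi$ satisfies [17, Theorem 2.1.5]

$$\|\nabla\varphi(x)-\nabla\varphi(w)\|^2\le2M D_\varphi(w,x).\tag{9}$$

By independence, $\mathcal Q_i^{[b]}$ is unbiased with parameter $\omega/b$ for every worker $i$. Likewise, given $g^k$, the broadcast $\tilde g^k$ has mean $g^k$ and variance at most $\|g^k\|^2$. Gradients grow at most linearly, so all vectors in Algorithm 1 have finite second moments.

**Lemma B.1.** For fixed $x$ and $w$, the vector $\mathrm{Diff}(x,w,b)$ has mean $\nabla f(x)-\nabla f(w)$ and variance at most $2\Lambda(b)D_f(w,x)$.

*Proof.* The minibatch difference of worker $i$ has mean $\nabla f_i(x)-\nabla f_i(w)$. By (9), its variance is at most $(2\mathcal L/b)D_{f_i}(w,x)$, and its second moment is at most $2(L+\mathcal L/b)D_{f_i}(w,x)$. Compression preserves the mean and adds at most $\omega/b$ times this second moment to the variance. The claim follows by averaging over the independent workers. ∎

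## C Proof of Theorem 3.1

Define the errors

$$\begin{aligned}e_0^k&=G_0^k-\nabla f(x^k)+\nabla f(w_1^k),\\ e_l^k&=G_l^k-\nabla f(w_l^k)+\nabla f(w_{l+1}^k)\qquad(1\le l<S),\\ e_S^k&=\frac1n\sum_i\epsilon_i^k,\qquad\text{where }\epsilon_i^k=h_i^k-\nabla f_i(w_S^k).\end{aligned}$$

Then $g^k=\nabla f(x^k)+\sum_{l=0}^Se_l^k$. Write

$$N_l^k=\mathbf E\|e_l^k\|^2,\qquad d_l^k=\mathbf ED_f(w_l^k,x^k),\qquad V_k=A\,\mathbf E\bar f(x^k)+B\,\mathbf ED_f(v^k,x^k)+C_k.$$

### C.1 The errors

**Lemma C.1.** For all $k$ and $l$, we have $\mathbf E\langle e_l^k,u_l^k-x^*\rangle=0$. Moreover,

$$\begin{aligned}N_0^k&\le2\Lambda(b_0)d_1^k,\\ N_l^{k+1}&\le(1-p_l)N_l^k+2p_l\Lambda(b_l)d_{l+1}^k\qquad(1\le l<S),\\ N_S^{k+1}&\le\Big(1-\frac{p_S}2\Big)N_S^k+\frac{p_S}n\Big(\frac{4\omega L}{b_S}d_S^k+\frac54V_k\Big).\end{aligned}\tag{10}$$

Initially, $N_l^0=0$ for $1\le l<S$, and $N_S^0\le\frac1n\big(\frac54V_0+\frac{\omega L\Delta}{b_S}\big)$.

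*Proof.* The claims for level $0$ follow from Lemma B.1, because $G_0^k$ is drawn after $x^k$, $w_1^k$ and $u_0^k$ are fixed.

Let $1\le l<S$. The variable $\ell$ is independent of the past, and there are three cases.

- If $\ell<l$, which has probability $1-p_l$, then $e_l$ and $u_l$ do not change.
- If $\ell>l$, then $w_l^{k+1}=w_{l+1}^{k+1}$ and $G_l^{k+1}=0$, so $e_l^{k+1}=0$.
- If $\ell=l$, then $e_l^{k+1}$ is the error of a call to Diff made after $u_l^{k+1}$ is fixed. It is conditionally centered.

Thus $\mathbf E\langle e_l,u_l-x^*\rangle$ is multiplied by $1-p_l$ in each iteration, and it starts at zero. Lemma B.1 gives the recursion for $N_l$.

At level $S$, the vectors $\epsilon_i$ and $u_S$ change only when $\ell=S$. The new $\epsilon_i$ are then independent and centered, given the past and the new $u_S$. The same holds at initialization. By induction, $\mathbf E\langle e_S^k,u_S^k-x^*\rangle=0$ and $\mathbf E\langle\epsilon_i^k,\epsilon_j^k\rangle=0$ for $i\ne j$. In particular,

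$$N_S^k=\frac1{n^2}\sum_i\mathbf E\|\epsilon_i^k\|^2.$$

Let $s_i$ be the conditional variance of $\hat g_i^k$. Given the past and $\ell=S$,

$$\begin{aligned}\mathbf E\|\epsilon_i^{k+1}\|^2&\le s_i+\frac\omega{b_S}\big(s_i+\|\nabla f_i(x^k)-h_i^k\|^2\big)\\ &\le\frac54s_i+\frac12\|\epsilon_i^k\|^2+\frac{4\omega L}{b_S}D_{f_i}(w_S^k,x^k).\end{aligned}$$

The second line uses $b_S\ge4\omega$ and (9). Summing over $i$ gives the last recursion. The first line, applied with a zero shift and combined with (6), gives the bound on $N_S^0$. ∎

### C.2 One iteration

Define

$$W^k=\sum_{l=0}^Sa_l\bar f(w_l^k),\qquad U^k=\mu\sum_{l=0}^Sa_l\|u_l^k-x^*\|^2,\qquad N^k=\sum_{l=0}^S\frac{N_l^k}{a_lp_l},$$

and let $\Phi_k=\mathbf E[W^k+U^k]$.

**Lemma C.2.** For every $k$,

$$\begin{aligned}\Phi_{k+1}+(\rho+\vartheta)\mathbf E\bar f(x^k)\le{}&(1-\rho)\Phi_k+\vartheta\,\mathbf E\bar f(v^k)+\gamma N^k\\ &-\frac12\sum_{l=1}^Sa_lp_ld_l^k-\vartheta\,\mathbf ED_f(v^k,x^k).\end{aligned}\tag{11}$$

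*Proof.* We drop the index $k$ and mark the next values by $+$. Note that $\theta_l\ge a_lp_l/2$, since $\rho\le p_S/4$.

*Function values.* Averaging over $\ell$ gives

$$\mathbf E_\ell W^+=(1-\rho)W+\sum_l\theta_l\big(f(x)-f(w_l)\big)+\rho\bar f(x)+a_0\big(f(w_0^+)-f(x)\big).$$

Add $(\rho+\vartheta)\bar f(x)-\vartheta\bar f(v)$ to both sides. Use the identity $f(x)-f(w)=\langle\nabla f(x),x-w\rangle-D_f(w,x)$ for $w=w_l$ and $w=v$. By step 1,

$$\sum_l\theta_l(x-w_l)+\vartheta(x-v)=2\rho(u_0-x).$$

Bounding the remaining term $2\rho\bar f(x)$ by (5), we obtain

$$\begin{aligned}\mathbf E_\ell W^++(\rho+\vartheta)\bar f(x)\le{}&(1-\rho)W+\vartheta\bar f(v)+2\rho\langle\nabla f(x),u_0-x^*\rangle-\rho\mu\|x-x^*\|^2\\ &-\sum_l\theta_lD_f(w_l,x)-\vartheta D_f(v,x)+a_0\big(f(w_0^+)-f(x)\big).\end{aligned}\tag{12}$$

*Distances.* The point $z$ minimizes the quadratic

$$\varphi(y)=2\rho\langle\tilde g,y\rangle+\mu\sum_l\theta_l\|y-u_l\|^2+\rho\mu\|y-x\|^2,$$

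so $\varphi(x^*)=\varphi(z)+\mu P\|z-x^*\|^2$. Also,

$$\mathbf E_\ell U^+=\mu\sum_la_l(1-p_l)\|u_l-x^*\|^2+\mu P\|z-x^*\|^2.$$

Combining these identities and dropping $-\rho\mu\|z-x\|^2$ gives

$$\mathbf E_\ell U^+\le(1-\rho)U+\rho\mu\|x-x^*\|^2-2\rho\langle\tilde g,z-x^*\rangle-\mu\sum_l\theta_l\|z-u_l\|^2.\tag{13}$$

*Pairing each error with its snapshot.* Write $\tilde g=\sum_ly_l$, where $y_0=\nabla f(x)+e_0+(\tilde g-g)$ and $y_l=e_l$ for $l\ge1$. By Young's inequality,

$$-2\rho\langle y_l,z-x^*\rangle-\mu\theta_l\|z-u_l\|^2\le-2\rho\langle y_l,u_l-x^*\rangle+\frac{2\rho^2}{\mu a_lp_l}\|y_l\|^2.$$

By Lemma C.1 and the unbiasedness of the broadcast,

$$\sum_l\mathbf E\langle y_l,u_l-x^*\rangle=\mathbf E\langle\nabla f(x),u_0-x^*\rangle.$$

Put $\Gamma=\mathbf E\|\nabla f(x)\|^2$. The Cauchy–Schwarz inequality gives $\mathbf E\|g-\nabla f(x)\|^2\le PN\le N$. The three summands of $y_0$ are uncorrelated, so

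$$\mathbf E\|y_0\|^2\le\Gamma+N_0+\mathbf E\|g\|^2\le3\Gamma+N_0+2N.$$

Since $a_0\ge1/4$ and $2\rho^2/\mu=\gamma/100$, inequality (13) yields

$$\mathbf EU^+\le\mathbf E\big[(1-\rho)U+\rho\mu\|x-x^*\|^2-2\rho\langle\nabla f(x),u_0-x^*\rangle\big]+\frac\gamma{100}(12\Gamma+9N).\tag{14}$$

*Descent.* Smoothness and $\mathbf E\|\tilde g\|^2\le2\mathbf E\|g\|^2$ give

$$\mathbf E[f(w_0^+)-f(x)]\le\mathbf E\Big[-\gamma\langle\nabla f(x),g\rangle+\frac\gamma2\|g\|^2\Big]\le\frac\gamma2(N-\Gamma).\tag{15}$$

Add (14) to the expectation of (12), and use (15). The inner products and the terms in $\|x-x^*\|^2$ cancel. The coefficient of $\Gamma$ is at most $\gamma(\frac{12}{100}-\frac18)<0$. The coefficient of $N$ is at most $\gamma(\frac9{100}+\frac12)<\gamma$. ∎

### C.3 The Lyapunov function

*Proof of Theorem 3.1.* Set

$$\Psi_k=\Phi_k+\sum_{l=1}^S\frac{4\gamma}{a_lp_l^2}N_l^k.$$

Then $\Psi_k\ge a_0\mathbf E\bar f(w_0^k)\ge\frac14\mathbf E\bar f(w_0^k)$.

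Combine (11) with (10). For $l\ge1$, the resulting coefficient of $N_l^k$ is at most

$$\frac{4\gamma}{a_lp_l^2}\Big(1-\frac{p_l}2\Big)+\frac\gamma{a_lp_l}=\frac{4\gamma}{a_lp_l^2}\Big(1-\frac{p_l}4\Big)\le(1-\rho)\frac{4\gamma}{a_lp_l^2}.$$

The other terms contributed by (10) sum to at most

$$\sum_{l=0}^{S-1}\frac{8\gamma\Lambda(b_l)}{a_lp_l}d_{l+1}^k+\frac{16\gamma\omega L}{nb_Sa_Sp_S}d_S^k+\eta V_k\le\frac12\sum_{l=1}^Sa_lp_ld_l^k+\eta V_k,$$

by (7). The sum on the right cancels against the one in (11). Moreover,

$$\eta V_k\le\frac\rho2\mathbf E\bar f(x^k)+\vartheta\,\mathbf ED_f(v^k,x^k)+\eta C_k.$$

This proves (8).

Finally, $\Phi_0\le\Delta$ and $V_0\le A\Delta+C_0$. Lemma C.1 and (7) give

$$\Psi_0\le\Delta+\frac{\eta V_0}{p_S}+\frac\Delta{16}\le\frac32\Delta+\frac{\eta C_0}{p_S}.\qquad∎$$

## D Special Cases: Proof of Theorem 3.2(i)

### D.1 Common parameters

Under (3), put $\chi=\sqrt{nm\mu/\mathcal L}$. Since $\ln(1+\chi)\le\chi$ and $\mathcal L\le nmL_f$,

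$$\mathsf R_{\rm comp}\ge\frac m\chi=\sqrt{\frac{m\mathcal L}{n\mu}},\qquad \chi\ge20\rho.\tag{16}$$

In both settings,

$$\sqrt{\frac{\omega\mathcal L}{n\mu}}\le\mathsf R,\qquad \frac{\rho(\mathcal L+\omega L)}{n\mu}\le\mathsf R.\tag{17}$$

Under (2), the first inequality follows from $\mathsf R\ge\omega+\mathcal L/(n\mu)$. Under (3), it follows from (16) if $\omega\le m$, and from $\mathcal L\le mL\le\omega L$ otherwise.

For the second inequality, $L\le nL_f$ gives $\rho\omega L/(n\mu)\le\omega\sqrt{L/(n\mu)}$. Also $\rho\mathcal L/(n\mu)\le\mathsf R_{\rm comp}$. This is clear under (2), and under (3) it follows from (16) because $\mathcal L/(n\mu)=m/\chi^2$.

Let $c$ be a sufficiently large absolute constant, and set

$$H=c(\mathsf R+\mathsf X),\qquad t=\rho H.$$

Then $t\ge1+\tau+\omega_0$. Let $S\ge1$ be the least integer with $2^{S-1}t\ge\min\{\omega,\mathcal L/L\}$, so that $S\le2\ln(e\mathcal L/L)$. Put

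$$\lambda_l=2^lt\quad(l<S),\qquad \lambda_S=\max\{t,4\omega\}.$$

If $S\ge2$, then $\lambda_{S-1}<2\omega$. Thus the sequence $\lambda_l$ is nondecreasing in all cases.

Let $\bar a_l=1$ for $l\in\{0,S-1,S\}$ and $\bar a_l=1/S$ otherwise, so that $\sum_l\bar a_l\le4$. Choose

$$p_l=\frac t{\lambda_l},\qquad b_l=\lceil\bar a_l\lambda_l\rceil,\qquad a_l=\frac{\bar a_l}{\sum_j\bar a_j},\qquad K=\Big\lceil\frac1\rho\ln\frac{12\Delta}\varepsilon\Big\rceil.$$

**Lemma D.1.** These parameters satisfy (7). Apart from the computation of the estimates $\hat g_i^k$, Algorithm 1 takes $O(tK)=O(H\ln(\Delta/\varepsilon))$ expected rounds.

*Proof.* Clearly $b_S\ge4\omega$. Since $t\le H/20$ and $H\ge16\omega$, we have $\lambda_S\le H/4$, which means $\rho\le p_S/4$.

Because $\gamma/t^2=200/(\mu H^2)$, the other conditions in (7) read

$$\frac{\Lambda(b_l)\lambda_l\lambda_{l+1}}{\mu a_la_{l+1}}\le\frac{H^2}{6400}\quad(l<S),\qquad \frac{\omega L\lambda_S^2}{n\mu b_Sa_S^2}\le\frac{H^2}{12800}.\tag{18}$$

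Let $l\le S-2$. Then $\lambda_l<\min\{\omega,\mathcal L/L\}$ and $b_l\ge\lambda_l/S$. Hence

$$\Lambda(b_l)\lambda_l\lambda_{l+1}\le\frac2n\big(S\lambda_l(\mathcal L+\omega L)+S^2\omega\mathcal L\big)\le\frac{6S^2\omega\mathcal L}n.$$

Since $a_la_{l+1}\ge1/(16S^2)$, the corresponding left side of (18) is $O(\mathsf X^2)=O(H^2/c^2)$.

For $l=S-1$, we have $b_l\ge\lambda_l\ge\min\{\omega,\mathcal L/L\}$, so $\omega\mathcal L/b_l\le\mathcal L+\omega L$. The two remaining left sides of (18) are therefore at most

$$\frac{32(\mathcal L+\omega L)\lambda_S}{n\mu}\le\frac{32(\mathcal L+\omega L)(\rho H+4\omega)}{n\mu}\le32(\mathsf RH+8\mathsf R^2)=O(H^2/c),$$

by (17). Thus (18) holds for large $c$.

An iteration uses one broadcast and at most two uplink transmissions from each worker. Its expected length is $O(1+\tau+\omega_0+\sum_lp_lb_l)$. This is $O(t)$, since $\sum_lp_lb_l\le\sum_l(\bar a_lt+p_l)\le4t+3$. The initial transmission takes $b_S+\tau=O(H)$ rounds. ∎

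The term $\mathsf X$ was used only for $l\le S-2$. If $\omega\le1+\tau+\omega_0$, then $S=1$, and $\mathsf X$ may be omitted from $H$.

### D.2 Finite sums

Divide the iterations into epochs of length $J=\lceil m/t\rceil$, and let $\pi_k=(1-\rho)^{-(k+1)}$. During the first epoch, $v^k=0$. During each later epoch, $v^k$ is the average of the points $x^j$ from the preceding epoch, with weights proportional to $\pi_j$.

At the start of an epoch, worker $i$ computes $\nabla f_i(v^k)$ in $m$ rounds. It uses the estimator

$$\hat g_i^k=\nabla f_i(v^k)+\frac1{b_S}\sum_{j=1}^{b_S}\big(\nabla f_{\xi_{ij}}(x^k)-\nabla f_{\xi_{ij}}(v^k)\big).$$

By (9), Assumption 3.3 holds with $A=C_k=0$ and $B=2\mathcal L/b_S$. Set $\vartheta=40\gamma\mathcal L/(nt)$. Then $\eta B\le\vartheta$, because $p_Sb_S\ge t$.

**Theorem D.1.** With these choices, $\mathbf E\bar f(w_0^K)\le8(1-\rho)^K\Delta\le\varepsilon$. The expected number of rounds is $O(m+H\ln(\Delta/\varepsilon))$.

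*Proof.* For large $c$, we have $2m/H\le\ln(1+\chi)$. Together with (16), this gives

$$(1-\rho)^{-J}\le(1+2\rho)e^{2m/H}\le(1+2\rho)(1+\chi)\le1+2\chi.$$

On the other hand, (16) gives

$$\frac\rho{2\vartheta}=\frac{n\mu H}{16000\,\mathcal L}\ge\frac{c\chi}{16000}\ge2\chi.$$

Consequently,

$$\vartheta(1-\rho)^{-J}\le\vartheta+\rho/2.\tag{19}$$

Multiply (8) by $\pi_k$ and sum over $k<K$:

$$(1-\rho)^{-K}\Psi_K+\Big(\vartheta+\frac\rho2\Big)\sum_{k<K}\pi_k\mathbf E\bar f(x^k)\le\Psi_0+\vartheta\sum_{k<K}\pi_k\mathbf E\bar f(v^k).$$

By Jensen's inequality and (19), the contribution of each epoch after the first on the right is at most the contribution of the preceding epoch on the left. The first epoch contributes at most

$$\vartheta\Delta\,\frac{(1-\rho)^{-J}-1}\rho\le\frac\Delta2.$$

Hence $\Psi_K\le2(1-\rho)^K\Delta$, which proves the error bound.

The full local gradients take $m\lceil K/J\rceil\le m+tK$ rounds. The minibatches take at most $2b_S(1+p_SK)=O(tK)$ expected rounds. Lemma D.1 accounts for the rest. ∎

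### D.3 Expectations

Take $\vartheta=0$ and $v^k=0$. Let $\hat g_i^k$ be the average of $\beta_k$ fresh stochastic gradients at $x^k$, where

$$\beta_k=\Big\lceil\lambda_S+\frac{40\eta\sigma_*^2}{\rho\varepsilon}(1-\rho)^{(K-1-k)/2}\Big\rceil.$$

**Theorem D.2.** With these choices, $\mathbf E\bar f(w_0^K)\le\varepsilon$. The expected number of rounds is $O\big(H\ln(\Delta/\varepsilon)+\sigma_*^2/(n\mu\varepsilon)\big)$.

*Proof.* The variance of $\nabla f_\xi(x)$ at worker $i$ is at most $\mathbf E\|\nabla f_\xi(x)-\nabla f_i(x^*)\|^2$. By (9), the average of this quantity over $i$ is at most $4\mathcal L\bar f(x)+2\sigma_*^2$. Thus Assumption 3.3 holds with $A=4\mathcal L/\lambda_S$, $B=0$ and $C_k=2\sigma_*^2/\beta_k$. For large $c$,

$$\eta A=\frac{16000\,\mathcal L}{n\mu H}\,\rho\le\frac\rho2,\qquad \eta C_k\le\frac{\rho\varepsilon}{20}(1-\rho)^{-(K-1-k)/2}.$$

Unroll (8), using $\sum_{j\ge0}(1-\rho)^{j/2}\le2/\rho$ and $\rho\le p_S/4$:

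$$\Psi_K\le\frac32(1-\rho)^K\Delta+\frac{\rho\varepsilon}{20}\Big(\frac1{p_S}+\frac2\rho\Big)\le\frac\varepsilon8+\frac\varepsilon8.$$

This proves the error bound. The expected number of rounds spent on the local estimates is

$$\beta_0+p_S\sum_{k<K}\beta_k=O\Big(tK+\frac{\eta p_S\sigma_*^2}{\rho^2\varepsilon}\Big)=O\Big(tK+\frac{\sigma_*^2}{n\mu\varepsilon}\Big).$$

Lemma D.1 accounts for the rest. ∎

### D.4 Contractive compressors

Theorems D.1 and D.2 prove Theorem 3.2(i) for unbiased compressors. Lemma A.1 extends it to contractive ones. Without rotations we obtain the following bound.

**Corollary D.1.** Suppose that all compressors are $\delta$-contractive and that only $\delta$ is known. Using error compensation alone, accuracy $\varepsilon\le\Delta/2$ can be reached in

$$O\left(\left(\Big(\tau+\frac{\ln(2n)}\delta\Big)\sqrt{\frac{L_f}\mu}+\mathsf R_{\rm comp}\right)\ln\frac\Delta\varepsilon+\mathsf Z\right)\quad\text{rounds}.$$

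*Proof.* Set $\omega=\omega_0=\ln(2n)/\delta$. Implement $\mathcal Q_i^{[b]}$ as the average of $\lceil b/\omega\rceil$ independent runs of Lemma A.2. This operator is unbiased with parameter $\omega/b$, and it takes $O(b+\omega)$ expected rounds. Since $t\ge\omega_0=\omega$, the round counts above change only by a constant factor. Moreover $S=1$, so $\mathsf X$ can be omitted. Finally, $L/n\le L_f$. ∎

## E Lower Bounds: Proof of Theorem 3.2(ii)

We use erasure compressors. A worker's compressor returns $(1+\omega)x$ with probability $1/(1+\omega)$, and $0$ otherwise. The server's compressor does the same with $\omega_0$.

Without the scaling factor, this operator is contractive with $\delta=1/(1+\omega)$. Replacing $1/\delta-1$ by $1/\delta$, and likewise for $\delta_0$, changes $\mathsf R$ by at most a constant factor. So the contractive case follows from the unbiased one.

It suffices to prove the bound for each summand separately. Under (3), the summand $\mathsf Z=m$ is $O(\mathsf R_{\rm comp}\ln(\Delta/\varepsilon))$ by the condition on $\varepsilon$.

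Fix an algorithm that reaches accuracy $\varepsilon$ on the class in at most $T$ expected rounds. We may assume $T\le\mathsf R\ln(\Delta/\varepsilon)+\mathsf Z$. The dimension required below then depends only on the parameters of the theorem.

### E.1 A chain that hides its directions

Let $\psi_1,\dots,\psi_M$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $q\in(0,1)$, put $c_k=\psi_k-\psi_{k+1}$ for $1\le k<M$, and $c_M=\sqrt{1-q}\,\psi_M$. For $\nu,\zeta>0$, define the *links*

$$\phi_0(x)=\frac12\big(\langle\psi_1,x\rangle-\nu\big)^2,\qquad \phi_k(x)=\frac12\big(|\langle c_k,x\rangle|-\zeta\|x\|\big)_+^2\quad(1\le k\le M).$$

The flat region of each link $k\ge1$ widens with $\|x\|$. This is what lets us allow queries of arbitrary norm.

Each component equals $\mu\|x\|^2$ plus $\alpha$ times the sum of the links it holds. We use the following three assignments.

| Case | Holders of link $k$ | $\alpha$ | $\bar\alpha$ | $t_0$ |
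|---|---|---|---|---|
| I | all components of group $k\bmod2$, for two disjoint groups of $\lfloor n/2\rfloor$ workers | $L_f/16$ | $\alpha\lfloor n/2\rfloor/n$ | $\max\{1+\tau,(1+\omega_0)/2\}$ |
| II | all components of worker $1+(k\bmod2)$ | $L/16$ | $\alpha/n$ | $(1+\omega)/2$ |
| III | the component $f_{1j_k}$, with the $j_k$ independent and uniform | $\mathcal L/16$ | $\alpha/(nm)$ | $m/2$ |

Case III is used only under (3). Under (2), each $\mathcal D_i$ in Cases I and II is a point mass. In every case,

$$f(x)=\bar\alpha\sum_{k=0}^M\phi_k(x)+\mu\|x\|^2.$$

Choose $\nu^2=\Delta/\bar\alpha$, and let $q$ solve $q^{-1}+q-2=2\mu/\bar\alpha$. Then $q^{-1/2}-q^{1/2}=\sqrt{2\mu/\bar\alpha}$, so

$$\ln(1/q)\le2\ln\big(1+\sqrt{2\mu/\bar\alpha}\big).\tag{20}$$

**Lemma E.1.** For sufficiently small $\zeta$, chosen independently of $d$, these instances satisfy Assumptions 3.1 and 3.2. Moreover,

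$$|\langle\psi_M,x\rangle|\le\zeta\|x\|\quad\Longrightarrow\quad\bar f(x)\ge\frac{\mu\Delta}{8\bar\alpha}\,q^{2M}.\tag{21}$$

*Proof.* Fix $k\ge1$, and let $s(x)=|\langle c_k,x\rangle|-\zeta\|x\|$. On the open set $\{s>0\}$, the function $s$ is smooth and

$$\nabla^2\phi_k=\nabla s\nabla s^\top-\frac{\zeta s}{\|x\|}\Big(I-\frac{xx^\top}{\|x\|^2}\Big).$$

Outside this set, $\phi_k$ and $\nabla\phi_k$ vanish. The gradient is continuous across the boundary. Hence $\nabla\phi_k$ is Lipschitz, and almost everywhere

$$-2\zeta I\preceq\nabla^2\phi_k\preceq2c_kc_k^\top+2\zeta^2I.$$

Also $\psi_1\psi_1^\top+\sum_kc_kc_k^\top\preceq4I$. For small $\zeta$, every function $\sum_k\alpha_k\phi_k+\mu\|x\|^2$ with $0\le\alpha_k\le a\le\mathcal L$ is therefore $\mu$-strongly convex and $(8a+3\mu)$-smooth.

The link coefficients are at most $\mathcal L/16$ in each component, $L/16$ in each $f_i$, and $L_f/16$ in $f$. Since $3\mu\le L_f/2$, Assumption 3.1 and (5) hold.

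Next, $\mu\|x^*\|^2\le f(x^*)$, so $\bar f(0)+\mu\|x^*\|^2\le f(0)=\Delta/2$. The coefficients of $\phi_0$ in the $f_i$ are at most $L/16$ and have average $\bar\alpha$. Thus $\frac1{nL}\sum_i\|\nabla f_i(0)\|^2\le\Delta/16$, which proves (6).

Let $f^\circ$ be the objective with $\zeta=0$. Its stationarity equations show that its minimizer is $x^\circ=\nu\sum_kq^k\psi_k$. We have $0\le f^\circ(x)-f(x)\le2\bar\alpha M\zeta\|x\|^2$, and hence

$$\mu\|x^*-x^\circ\|^2\le f^\circ(x^*)-f^\circ(x^\circ)\le f^\circ(x^*)-f(x^*)\le\bar\alpha M\zeta\Delta/\mu.$$

If $|\langle\psi_M,x\rangle|\le\zeta\|x\|$, then

$$\nu q^M=\langle\psi_M,x^\circ\rangle\le\|x^\circ-x^*\|+(1+\zeta)\|x-x^*\|+\zeta\|x^*\|.$$

For small $\zeta$, this forces $\|x-x^*\|\ge\nu q^M/2$. Strong convexity gives (21). ∎

### E.2 How fast the chain can be discovered

Define an *ideal execution* in which every node carries an integer, its *progress*, initially $0$.

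- A worker with progress $k$ is answered as if all links with index greater than $k$ were absent. If the queried component holds link $k$ and $k<M$, the worker's progress becomes $k+1$.
- On arrival, an unerased message sets the receiver's progress to the maximum of its current value and the sender's progress at the time of sending.

**Lemma E.2.** For sufficiently large $d$, the following hold with probability at least $9/10$. The real and ideal executions agree during the first $4T$ rounds. If the server stops by then with progress below $M$, its output satisfies $|\langle\psi_M,\hat x\rangle|\le\zeta\|\hat x\|$.

*Proof.* Fix the seed, the erasures and the holders of the links. Consider two frames that agree on $\psi_1,\dots,\psi_k$. If a node has progress at most $k$ under one frame, then it has the same progress and observations under the other.

This follows by induction on time. Every unerased message received by the node came from a sender with progress at most $k$. Every erased message is $0$. Every oracle answer it received involves only $\psi_1,\dots,\psi_k$.

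Now consider an ideal query or output $x$. The event that its author has progress $k$, and the value of $x$ on that event, depend only on $\psi_1,\dots,\psi_k$. Given these vectors, each $\psi_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that $|\langle\psi_j,x\rangle|>\frac\zeta2\|x\|$ for some $j>k$ is at most

$$\frac{4M}{\zeta^2(d-M)}.$$

There are at most $4nT+1$ such vectors $x$. For large $d$, with probability at least $9/10$, none of them has such a $j$. On that event, every omitted link has zero value and zero gradient at the corresponding query. The two executions then agree by induction. ∎

Let $r_k$ be the first round of the ideal execution in which some worker reaches progress $k$. Call step $k\in\{1,\dots,M-1\}$ *slow* if $r_{k+1}\ge r_k+t_0$, including the case $r_{k+1}=\infty$.

**Lemma E.3.** Given $r_1,\dots,r_k$, step $k$ is slow with probability at least $1/2$.

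*Proof.* In Cases I and II, no worker holds both link $k-1$ and link $k$. Before progress $k+1$ can appear, progress $k$ must therefore travel from a holder of link $k-1$ through the server to a holder of link $k$.

In Case I, this forces $r_{k+1}\ge r_k+1+\tau$. It also requires an unerased broadcast in rounds $r_k+1,\dots,r_{k+1}$. Fewer than $(1+\omega_0)/2$ fresh attempts contain a success with probability at most $1/2$.

In Case II, the only worker holding link $k-1$ must send an unerased message in rounds $r_k,\dots,r_{k+1}-1$. These erasures are drawn after $r_k$ is determined. The same argument applies with $\omega$.

In Case III, condition on the frame, the seed, the erasures and $j_0,\dots,j_{k-1}$. This determines $r_1,\dots,r_k$. It also determines the sequence of indices that worker 1 queries afterwards, for as long as it misses $j_k$. Fewer than $m/2$ of these indices include the uniform index $j_k$ with probability at most $1/2$. ∎

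Take $M=17+\lceil16T/t_0\rceil$. By Lemma E.3, the number of slow steps stochastically dominates a $\mathrm{Binomial}(M-1,1/2)$ variable. By Hoeffding's inequality, it is at least $(M-1)/4$ with probability at least $1-e^{-2}$. In that case $r_M>4T$.

By Markov's inequality, the algorithm stops within $4T$ rounds with probability at least $3/4$. Together with Lemma E.2, this shows that (21) applies to the output with probability at least $1-e^{-2}-\frac14-\frac1{10}>\frac12$. Averaging the algorithm's guarantee over the random instance gives

$$\varepsilon\ge\frac{\mu\Delta}{16\bar\alpha}\,q^{2M}.$$

Since $M\le18+16T/t_0$,

$$\frac{32T}{t_0}\ln\frac1q\ge\ln\frac\Delta\varepsilon-\ln\frac{16\bar\alpha}\mu-36\ln\frac1q.$$

In every case, $\mu/(8nm)\le\bar\alpha\le L_f/16$. The two subtracted terms thus total at most a constant times $\ln(nmL_f/\mu)$. For large $c_0$, this is at most $\frac12\ln(\Delta/\varepsilon)$. By (20),

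$$T\ge\frac{t_0}{128\ln(1+\sqrt{2\mu/\bar\alpha})}\,\ln\frac\Delta\varepsilon.$$

Use $\ln(1+y)\le y$ in Cases I and II, and $\ln(1+\sqrt{32}\chi)\le6\ln(1+\chi)$ in Case III. Up to absolute constants, $T/\ln(\Delta/\varepsilon)$ is then at least

$$(1+\tau+\omega_0)\sqrt{\frac{L_f}\mu},\qquad \omega\sqrt{\frac L{n\mu}},\qquad \frac m{\ln(1+\chi)},$$

respectively.

### E.3 The remaining terms

The remaining bounds are standard two-point arguments. Fix a unit vector $\psi$ and a uniform sign $s\in\{-1,1\}$. Each instance below has $\bar f(x)=\frac\mu2\|x-s\nu\psi\|^2$, and $\nu$ is chosen so that (6) holds.

An output that is independent of $s$ has expected error at least $\mu\nu^2/2$. With probability at least $1/2$, the seed prescribes at most $2T$ rounds. This event is independent of the sign, the samples and the erasures.

**The term $\omega$.** Assume $\omega>0$. Let every component be $\frac\mu2\|x\|^2$, except that those of worker 1 have the additional term $-n\mu s\nu\langle\psi,x\rangle$. Take $\mu\nu^2=\Delta/n$.

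All messages of worker 1 in the first $2T$ rounds are erased with probability at least $e^{-2T/\omega}$. The server then learns nothing about $s$. Hence $\varepsilon\ge\frac\Delta{4n}e^{-2T/\omega}$, and $T=\Omega(\omega\ln(\Delta/\varepsilon))$.

**The term $\mathcal L/(n\mu)$ under (2).** At every worker, let $f_\xi(x)=\frac{\mathcal L}2\|x-s\nu\psi\|^2$ with probability $\mu/\mathcal L$, and $f_\xi=0$ otherwise. Take $\mu\nu^2=\Delta/2$. The variance at the optimum is zero.

The samples available in $2T$ rounds are all zero with probability at least $(1-\mu/\mathcal L)^{2nT}\ge e^{-4nT\mu/\mathcal L}$. Hence $\varepsilon\ge\frac\Delta8e^{-4nT\mu/\mathcal L}$, and $T=\Omega\big(\frac{\mathcal L}{n\mu}\ln\frac\Delta\varepsilon\big)$.

**The term $\sigma_*^2/(n\mu\varepsilon)$ under (2).** Assume $\sigma_*>0$. Let $f_\xi(x)=\frac\mu2\|x-\xi\psi\|^2$ with $\xi\sim\mathcal N(s\nu,\sigma_*^2/\mu^2)$. Take $\mu\nu^2=32\varepsilon\le\Delta/2$.

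The laws of at most $2nT$ samples under the two signs have Kullback–Leibler divergence at most $128nT\mu\varepsilon/\sigma_*^2$. Suppose that $T\le\sigma_*^2/(256n\mu\varepsilon)$. By Pinsker's inequality, their total variation distance is then at most $1/2$.

So, whenever the seed prescribes at most $2T$ rounds, we have $s\langle\psi,\hat x\rangle\le0$ with probability at least $1/4$. On that event the error is at least $16\varepsilon$. The expected error is therefore at least $2\varepsilon$, a contradiction.

Every summand of $\mathsf R\ln(\Delta/\varepsilon)+\mathsf Z$ has now been bounded, which completes the proof of Theorem 3.2. ∎
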